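# Optimal Layer Dropping via Coded Subnetworks

Claude

*Autonomous unpublished manuscript*

## Abstract

Stagewise pretraining saves compute by running a shallow model for much of training. Stacking uses a fixed shallow network, while layer dropping methods such as RaPTr use a random subset of the layers of a deep one. The two are routinely compared at equal FLOPs. We show that at equal FLOPs they cannot represent the same functions, and we determine the gap up to constant factors. Suppose each layer is kept independently with probability $p\le 0.9$. Then depth $\Theta(D\sqrt{\log D}/p)$ is necessary and sufficient for the random subnetworks of a residual ReLU network of width $O(d)$ to compute an arbitrary $D$-layer network of width $d\ge D$. Above this depth, one set of weights computes the target exactly, with high probability, at keep rate $p$ and at every later stage. Below it, there is a target on which no weights do appreciably better than a constant predictor. The $\sqrt{\log D}$ lower bound extends, under a bound on the weights, to layers with attention, normalization and smooth activations. We also find the exact dependence on the keep rate and on extra width, and show that sampling layers within groups of bounded size reduces the overhead to a constant.

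## 1 Introduction

The cost of a training step grows with the number of layers that are executed. Stagewise methods therefore execute few layers early in training and all of them at the end. There are two main ways to do this.

Stacking trains a shallow network and then deepens it by duplicating layers (Gong et al., 2019; Reddi et al., 2023). Its capacity at each stage is clear: a stage with $D$ layers can represent any $D$-layer network.

Layer dropping keeps the deep network and skips a random set of layers at each step (Huang et al., 2016; Zhang and He, 2020). Early comparisons favored stacking (Kaddour et al., 2023). Panigrahi et al. (2024) then showed that RaPTr, which raises the keep rate in stages, matches or beats stacking on BERT and UL2. Elhoushi et al. (2026) confirmed the value of such schedules at larger scale. The capacity of a dropping stage is much less clear, because one set of weights has to serve exponentially many subnetworks. The theory of Panigrahi et al. covers a two-layer example and the removal of a single layer, whereas their schedules begin by removing half of the layers. This leaves open a question that underlies the whole comparison:

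> *How deep must a network be for its random subnetworks to do everything that a fixed network of depth $D$ can do?*

We answer this question up to constant factors. Our contributions are as follows.

- **The optimal depth (§4).** For keep rate $p\le0.9$ and comparable width, the answer is $\Theta(D\sqrt{\log D}/p)$. Theorem 4.1 gives matching bounds for all $p\in(0,1)$ and for wider layers. The lower bound allows arbitrary real weights and concerns the average loss, so it applies to every training algorithm.

- **A construction that beats copying (§3).** Protecting layers by duplication costs a factor $\log D$. Erasure coding the weights over overlapping windows of layers costs only its square root.

- **General architectures (§4.1).** The $\sqrt{\log D}$ lower bound holds for Lipschitz layers assembled from the usual components. It allows mask-dependent rescaling and drop rates that grow linearly with depth.

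- **The role of the sampler (§4.2).** If half of each group of $G$ consecutive layers is kept, the optimal depth is $\Theta(D\sqrt{\min\{G,\log D\}})$.

- **Behavior across stages (§5).** In our construction every subnetwork computes a truncation of the target, and keeping more layers never shortens the truncation.

Complete proofs are in Appendices A–C.

## 2 Random Subnetworks as Students

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\sigma(t)=\max\{t,0\}$. Logarithms are natural. Distances and Lipschitz constants refer to the maximum norm.

**Definition 2.1 (Masked residual network).** A network consists of an affine embedding $\Phi$ into the residual stream $\mathbb R^m$, layers $f_1,\dots,f_L:\mathbb R^m\to\mathbb R^m$, and an affine head $H$. Given a mask $\zeta\in\{0,1\}^L$, it computes
$$y^{(0)}=\Phi(x),\qquad y^{(j)}=y^{(j-1)}+\zeta_jf_j(y^{(j-1)}),\qquad F(x,\zeta)=H(y^{(L)}).$$
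It is a *ReLU network* of hidden width $h$ if $f_j(y)=V_j\sigma(U_jy+b_j)$ with $U_j\in\mathbb R^{h\times m}$.

A *teacher* $F^\star$ is a ReLU network with $D$ layers and $m=h=d$, run with all layers kept. It is exactly what a stacking stage of that shape can represent. A *student* is a network run with a random mask that is independent of the input. Its loss is
$$\mathcal L(F)=\mathbb E_{x,\zeta}\,\big|F(x,\zeta)-F^\star(x)\big|^2 .$$

**Definition 2.2 (Mask laws).** The *$(p,\mathcal I)$ law* of Panigrahi et al. keeps every layer in $\mathcal I$, and keeps each other layer independently with probability $p$. A law is *$p$-dense* if every set $T$ of layers is dropped entirely with probability at most $(1-p)^{|T|}$.

Each stage of RaPTr uses a $(p,\mathcal I)$ law, and both $p$ and $\mathcal I$ are nondecreasing over the stages. If the first stage has keep rate $p$, then all stages are $p$-dense, including the final one that keeps every layer.

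## 3 Illustration: Problems with copying layers

This section is informal, and takes $p=1/2$.

**Copies.** The obvious student holds $K$ copies of each teacher layer, with a counter that lets only the first surviving copy act. A teacher layer loses all its copies with probability $2^{-K}$. Since all $D$ teacher layers are needed, $K$ must be about $\log D$.

**Shares.** Instead, cut a weight matrix $W$ into $K$ blocks of rows. Encode these into $O(K)$ *shares*, so that the products of any $K$ shares with a vector $z$ determine $Wz$. Place one share in each of $O(K)$ consecutive layers. The failure probability is still $e^{-\Theta(K)}$, but a share occupies only a $1/K$ fraction of a layer.

**Overlapping windows.** The free space can hold shares of about $K$ other matrices. Each matrix is then available throughout a window of about $K^2$ layers, while successive windows still start $O(K)$ layers apart. A step that is delayed by dropped layers finishes later in its window, and subsequent steps make up the delay. The computation fails only if it falls about $K^2$ layers behind, which has probability $e^{-\Theta(K^2)}$ at any given step. So $K\approx\sqrt{\log D}$ is enough.

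The decoder must also be made of ReLU layers of width $O(d)$ that may themselves be dropped. Appendix A constructs it.

## 4 Depth Cost of RaPTr

The parameter $w$ below measures the size of a student layer relative to a teacher layer.

**Theorem 4.1.** *Let $2\le D\le d$, $p\in(0,1)$ and $1\le w\le d$, and put*
$$L^\star=\frac Dp\left(1+\sqrt{\frac{\log D}{w\,\log\frac{2}{1-p}}}\right).$$

*(a) There is an absolute constant $C$ with the following property. For every teacher and every bounded input set $\mathcal X$, there is a ReLU student with $L\le CL^\star$, $m\le Cd$ and $h\le Cwd$ such that, under every $p$-dense law,*
$$\Pr_\zeta\big[F(x,\zeta)=F^\star(x)\text{ for all }x\in\mathcal X\big]\ge1-D^{-10}.$$

*(b) For all $\eta>0$ and $C_0\ge1$, there are $c>0$ and $D_0$, depending only on $\eta$ and $C_0$, such that the following holds for $D\ge D_0$. There are a teacher and an input distribution on $[0,1]$ with $\operatorname{Var}F^\star=1/12$, for which every ReLU student with*
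$$L\le cL^\star,\qquad m\le C_0wd,\qquad mh\le C_0wd^2$$
*has $\mathcal L(F)\ge(1-\eta)/12$ under every $(p,\mathcal I)$ law with $|\mathcal I|\le\sqrt D$.*

The best constant predictor has loss $1/12$. A constant factor in depth thus separates exact computation from almost complete failure.

**Comparison with stacking.** Take $w=1$ and $p\le0.9$. A stacking stage with $D$ layers can fit the teacher in (b) exactly. A RaPTr stage with layers of the same shape, executing $cD\sqrt{\log D}$ of them on average, can explain at most an $\eta$ fraction of its variance. By (a), no teacher gives a larger gap.

**Width and keep rate.** For $p\le0.9$, the optimal student executes $\Theta\big(Dd^2(w+\sqrt{w\log D})\big)$ operations in the worst case. Wider layers therefore do not reduce the FLOPs. The overhead is constant when $1-p\le D^{-\Omega(1)}$, so it does not appear when only about one layer is dropped.

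**Outline of the lower bound.** The hard teacher applies about $D/2$ lookup tables in sequence, each with $\Theta(d^2)$ entries. Suppose $L=KD$, and cut the student into about $D/8$ blocks of $O(K)$ layers.

1. However the weights are encoded, a block stores only $O(K)$ tables' worth of entries.
2. As a computation moves through the tables, it can stay in the same block only if that block stores the required entry, apart from rare exceptions.
3. There are many more tables than blocks. So the difference between the table index and the block index must pass through $\Omega(D)$ values $\delta$. Passing $\delta$ requires some block $b$ to supply an entry of table $b+\delta$.
4. For a typical $\delta$, only $O(K)$ blocks can do so. They contain $O(K^2)$ layers, and all of these are dropped with probability $e^{-O(K^2)}$.

If $K^2\le c\log D$, this happens for many values of $\delta$, and the student fails.

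### 4.1 Architectures beyond ReLU

**Definition 4.2 (Tame architecture).** An architecture with $P$ parameters per layer is *tame* if each layer has the form $f_{j,\zeta}(y;\theta_j)$ with $\theta_j\in\mathbb R^P$, where the maps $(y,\theta)\mapsto f_{j,\zeta}(y;\theta)$ are definable in a common o-minimal expansion of the real field. A student is *$\Lambda$-Lipschitz* if $\Phi$, $H$ and all maps $y\mapsto y+f_{j,\zeta}(y;\theta_j)$ are.

Any finite formula built from arithmetic, comparisons, roots, $\exp$ and $\operatorname{erf}$ is allowed (Wilkie, 1996; Speissegger, 1999). This includes softmax attention, layer normalization, GELU and gated MLPs. For a sequence model, $m$ counts the coordinates of all tokens. A layer may depend on the entire mask, which covers every rule for rescaling the kept layers.

**Theorem 4.3.** *For all $\eta>0$ and $C_0\ge1$, there are $c>0$ and $D_0$ such that the following holds for $d\ge D\ge D_0$ and $A\ge1$. Fix a tame architecture with*
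$$L\le cD\sqrt{\log D},\qquad P\le C_0d^2,\qquad Am\le d^2/D^{3/2}.$$
*Drop the layers independently with probabilities $q_j$, where $\sum_{j\notin\mathcal I}\log(1/q_j)\le C_0L$ for some $\mathcal I$ with $|\mathcal I|\le\sqrt D$. Then for all sufficiently small $\varepsilon$, there are a teacher with weights at most $1/\varepsilon$ in magnitude and an input distribution with $\operatorname{Var}F^\star=1/12$, such that every $\varepsilon^{-A}$-Lipschitz student has $\mathcal L(F)\ge(1-\eta)/12$.*

Consider a pre-normalization Transformer with a fixed positive stabilizer in its normalization. If its weights are at most polynomial in $1/\varepsilon$, it satisfies the Lipschitz condition with $A=O(1)$. The condition on the $q_j$ holds for a constant drop rate. It also holds for the linear ramp $q_j=q_{\max}(j-1)/(L-1)$ with constant $q_{\max}$.

### 4.2 Sampling beyond independent masks

Panigrahi et al. mention sampling layers within groups as a way to simplify a distributed implementation. This choice also changes what the subnetworks can represent. For even $G$, the *grouped law* divides the layers into consecutive groups of $G$ and independently keeps a uniformly random half of each group.

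**Theorem 4.4.** *Let $G\le D\le d$. Under the grouped law, both parts of Theorem 4.1 hold with $w=1$ and*
$$L^\star=D\sqrt{\min\{G,\log D\}}.$$

With groups of bounded size, dropping is therefore as expressive as stacking, up to a constant factor in FLOPs.

## 5 Loss Preserving Behavior of Coded Subnetworks

Panigrahi et al. observed that the loss falls when RaPTr moves to a higher keep rate. The depth-optimal students have an exact property of this kind. Let $F^\star_{\le i}$ be the teacher with only its first $i$ layers kept.

**Proposition 5.1.** *The student in Theorem 4.1(a) satisfies $F(\cdot,\zeta)=F^\star_{\le D(\zeta)}$ on $\mathcal X$ for every mask $\zeta$, where $D(\zeta)$ is nondecreasing in each coordinate of $\zeta$.*

Suppose the loss of $F^\star_{\le i}$ is nonincreasing in $i$. The masks of successive stages can be coupled so that later masks contain earlier ones. The loss of this student then never increases at a stage transition, under any RaPTr schedule.

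## 6 Related works

**Layer dropping.** Stochastic depth (Huang et al., 2016) and LayerDrop (Fan et al., 2020) train networks under random layer masks. Veit et al. (2016) observed that residual networks tolerate the deletion of layers. Maass and Chizat (2026) show that mask noise vanishes from the forward pass in an infinite-depth limit with small, smooth layer updates. We are not aware of earlier matching bounds on the depth needed to simulate a given network under layer dropping, or of a superlinear lower bound.

**Approximation under dropout.** The closest expressivity results concern the deletion of nodes or edges. Manita et al. (2022) prove universal approximation. Yao (2026) determines the accuracy exponent for Sobolev classes under edge dropout, leaving the logarithmic factors and the dependence on the keep rate open. Those constructions average parallel copies. When a whole layer is removed, all copies within it are lost together.

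**Fault tolerance and coding.** Repetition gives logarithmic overhead for noisy circuits (von Neumann, 1956; Dobrushin and Ortyukov, 1977). Spielman (1996) brought codes into fault-tolerant parallel computation. Our shares are the information dispersal of Rabin (1989), as applied to matrix products by Lee et al. (2018). Dividing each layer among overlapping windows is the layout that Leong and Ho (2012) use for streaming. Here, in addition, each step needs the result of the previous one, and the decoder is subject to the same erasures.

**Lower bound techniques.** Our teacher combines the nested oscillations of Telgarsky (2016) with two-layer addressing of $d^2$ values, as in Shen et al. (2020). It resembles multiparty pointer jumping (Viola and Wigderson, 2009). Lemma B.3 is a real-parameter analogue of presampling (Unruh, 2007; Coretti et al., 2018). Lemma B.4 is a standard estimate from smooth parametrization (Yomdin, 1987).

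## 7 Limitations, Conclusion and Future Work

Independent layer dropping at a constant rate costs a factor $\Theta(\sqrt{\log D})$ in depth. Coding attains this factor, and sampling within small groups removes it.

The results are worst-case statements about what one stage can represent. They do not show that gradient descent finds coded weights, and they do not bound the loss after a final stage of full-model training. The hard distribution uses inputs of high precision. Our constants are large, so the theorems make no numerical prediction at present-day depths. The matching upper bound is proved for ReLU networks only.

Two questions remain open. One is whether the lower bound holds for arbitrary layers acting on discrete tokens. The other is the optimal cost when student layers are much smaller than teacher layers.

## Appendix A Coded subnetworks: the upper bound

A mask is *$r$-regular* if, for every $\ell$, every run of $\ell$ consecutive layers contains at least $\ell/2-r$ kept layers.

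**Theorem A.1.** *Let $K\in[d]$ and $r\ge0$. For every teacher and every bounded $\mathcal X$, there is a ReLU student with*
$$L=O(DK+r),\qquad m=O(d),\qquad h=O\big(d(1+r/K^2)\big)$$
*such that:*

*(a) for every mask, $F(\cdot,\zeta)=F^\star_{\le D(\zeta)}$ on $\mathcal X$, where $D(\zeta)$ is nondecreasing in $\zeta$;*

*(b) $D(\zeta)=D$ for every $r$-regular mask.*

*The same holds if each layer is replaced by a fixed number of consecutive copies. In (b), a layer then counts as kept if at least one of its copies is kept.*

### A.1 A useful lemma

**Lemma A.2 (Guards).** *Let $\ell$ and $\xi$ be affine forms, and consider a set of states on which $\ell$ is integer-valued and $|\xi|\le M$. For integers $\alpha\le\alpha'$, the function $\xi\cdot\mathbf 1[\alpha\le\ell\le\alpha']$ is a linear combination of four ReLU units on this set. If $\ell\le\alpha$ on the set, then $\sigma(\xi)\mathbf 1[\ell=\alpha]$ is one ReLU unit.*

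*Proof.* Checking the cases $\ell\ge\alpha$ and $\ell\le\alpha-1$ gives
$$\xi\,\mathbf 1[\ell\ge\alpha]=\sigma\big(\xi+2M(\ell-\alpha)+M\big)-\sigma\big(2M(\ell-\alpha)+M\big).$$
Subtract the same identity for $\alpha'+1$. For the second claim, use $\sigma(\xi+M(\ell-\alpha))$. ∎

### A.2 Proof of Theorem A.1

**Normal form.** Let $z=(y^+,y^-,v,1)$ represent the teacher's stream $y=y^+-y^-$, starting from $z_0=(\Phi(x),0,0,1)$. A teacher layer consists of the two *steps*
$$z\mapsto\big(\sigma(y),\sigma(-y),\sigma(Uy+b),1\big),\qquad z\mapsto\big(\sigma(y+Vv),\sigma(-y-Vv),0,1\big).$$
Pad $z$ with zeros to a dimension $d'\le4d+1$ divisible by $K$. The teacher becomes $z_i=\sigma(W_iz_{i-1})$ for $i\in[2D]$. A fixed affine function of $z_i$ equals $F^\star_{\le\lfloor i/2\rfloor}(x)$, and we use it as the student's head.

**Shares and windows.** Put $Q=4K$ and $\Delta=\lceil r/K\rceil$. Split $W_i$ into $K$ equal blocks of rows. Let $S_i(t)$ be the matrix polynomial of degree less than $K$ whose values at $Q+1,\dots,Q+K$ are these blocks.

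The student has $66D+\Delta$ *rounds* of $Q$ layers each, so $L=O(DK+r)$. The *window* of step $i$ consists of rounds $33(i-1)+1,\dots,33i+\Delta$. Each round lies in $O(1+r/K)$ windows.

**State.** The stream holds $z$, a step counter $\iota$, a mode $\nu\in\{0,\dots,K+2Q+1\}$, and a tape. The tape has cells $t=1-Q,\dots,Q+K$, each containing a vector $u_t\in\mathbb R^{d'/K}$ and a flag $\chi_t\in\{0,1\}$. Thus $m=O(d)$. The embedding sets $z=z_0$, $\iota=1$, and everything else to zero.

**Rules.** The layer at position $k\in[Q]$ of a round applies whichever of the following rules is enabled. At most one is.

1. For each step $i$ whose window contains this round: if $\iota=i$, $\nu<K$ and $\chi_k=0$, set $u_k=S_i(k)z$ and $\chi_k=1$.
2. If $K\le\nu<K+Q$, shift the tape one cell to the left. If now $\chi_0=1$, divide $u_t$ by $t$ for every $t\ne0$.
3. If $\nu=K+Q$, replace $u_t$ by $\sum_{l=1}^Qu_{l-Q}/(t-l)$ for $t>Q$, and by zero for $t\le Q$. Shift the flags $Q$ cells to the right.
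4. If $K+Q<\nu\le K+2Q$, shift the tape one cell to the left. If now $\chi_0=1$, multiply every $u_t$ by $t$.
5. If $\nu=K+2Q+1$, set $z=\sigma(u_1,\dots,u_K)$, clear the tape, increase $\iota$ by one, and set $\nu=0$.

Rules 1–4 also increase $\nu$ by one. Shifts fill vacated cells with zeros. Rules 2–5 are the same in all layers.

**Correctness of a step.** When $\nu$ reaches $K$ during step $i$, the flagged cells form a set $T\subset[Q]$ of size $K$. We have $u_k=S_i(k)z$ for $k\in T$, and the other vectors are zero.

After the $l$-th application of rule 2, the original cell $k$ is at position $k-l$, and the original flag $l$ is at position $0$. So the $Q$ applications divide the vector from cell $k$ by $\prod_{l\in T\setminus\{k\}}(k-l)$. Likewise, the $Q$ applications of rule 4 multiply the vector that rule 3 wrote in cell $t$ by $\prod_{l\in T}(t-l)$. For $t=Q+a$ with $a\in[K]$, cell $a$ therefore ends up holding
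$$\prod_{l\in T}(t-l)\sum_{k\in T}\frac{S_i(k)z}{(t-k)\prod_{l\in T\setminus\{k\}}(k-l)}=S_i(t)z,$$
by Lagrange interpolation. Rule 5 then replaces $z$ by $\sigma(W_iz)$. Once the shares are read, the step takes exactly $2Q+2\le10K$ further kept layers, whichever layers these are.

**Realization by ReLU layers.** The states reachable from $\mathcal X$ under the finitely many masks form a bounded set. Since $0\le\nu<11K$, the condition in rule 1 is equivalent to
$$0\le\nu+11K\big(\chi_k+2(\iota-i)\big)\le K-1.$$
Split each of rules 2 and 4 into two rules according to the value of $\chi_1$, and express their conditions in the same way. All updates are then affine, except for the ReLU in rule 5, which acts at the largest value of $\nu$.

By Lemma A.2, each rule needs $O(1)$ hidden units per coordinate that it changes. Rules 2–5 need $O(d)$ units in total. Rule 1 needs $O(d/K)$ units per window. Hence $h=O(d(1+r/K^2))$.

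**Proof of (a).** The register $z$ always equals $z_{\iota-1}$, so the output is a truncated teacher.

For monotonicity, let $\zeta\le\zeta'$. We show by induction that each step completed under $\zeta$ is completed no later under $\zeta'$. Consider the $K$ layers that supply the shares of step $i$ under $\zeta$. They have distinct positions, lie in the window, and are kept under $\zeta'$. By induction they come after the completion of step $i-1$ under $\zeta'$. So reading ends no later under $\zeta'$, and the next $2Q+2$ kept layers also come no later.

**Proof of (b).** Call a round *good* if at least $K$ of its layers are kept. Suppose $g$ out of $u$ consecutive rounds are good. Counting kept layers gives
$$2Ku-r\le4Kg+K(u-g),$$
so $g\ge(u-\Delta)/3$. Thus any $33j+\Delta$ consecutive rounds include at least $11j$ good ones.

Once the previous step is complete, a step needs at most 11 good rounds in its window: one to read and ten to decode.

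We show by induction that every step finishes within its window. For $j<i$, let $e_j$ be the round in which step $j$ finishes, with $e_0=0$. Let $i_0\le i$ be the largest index such that $e_{i_0-1}\le33(i_0-1)$. Step $i_0$ can start as soon as its window opens. Each of the steps $i_0+1,\dots,i$ has its window already open when its predecessor finishes.

Rounds $33(i_0-1)+1,\dots,33i+\Delta$ include at least $11(i-i_0+1)$ good rounds. Steps $i_0,\dots,i-1$ use at most 11 each. At least 11 remain for step $i$, all within its window. This completes the induction.

An extra kept copy of a layer only applies the same rules once more. The arguments above therefore also cover repeated layers. ∎

## Appendix B Nested lookup tables: the lower bound

Put $n=\lfloor(D-1)/2\rfloor$, $a=\lfloor d/5\rfloor$ and $N=a^2$, with $d\ge D$ large. Identify $k\in[N]$ with a pair $(u,v)\in\{0,\dots,a-1\}^2$. We call $(i,k)\in[n]\times[N]$ an *entry* of table $i$. Choose centers
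$$\gamma_{i,(u,v)}\in\frac ua+\frac v{2N}+\Big[0,\frac1{4N}\Big].$$
The centers of one table are at least $1/(4N)$ apart. For $0<\varepsilon\le1/(8N)$, put $\psi_{i,k}(t)=\gamma_{i,k}+\varepsilon t$. Let $\tau(t)=\sigma(t)-2\sigma(t-1)+\sigma(t-2)$ be the tent function on $[0,2]$.

**Data and labels.** Draw $k_1,\dots,k_n\in[N]$ and $t\in[0,1]$ uniformly and independently, and set
$$x=\psi_{1,k_1}\circ\cdots\circ\psi_{n,k_n}(t),\qquad F^\star(x)=\tau(2t).$$
The label is uniform on $[0,1]$, so its variance is $1/12$. The image of $[0,1]$ under $\psi_{1,k_1}\circ\cdots\circ\psi_{i,k_i}$ is a *level-$i$ cell*, and we parametrize the cell by this map. Distinct cells of one level are disjoint.

**The teacher.** Use a stream $(x,z_0,\dots,z_{a-1})$, initially with $z=0$. The interval $\psi_{i,(u,v)}([0,1])$ lies in $J_u=[u/a,(u+\frac12)/a]$. Two layers handle table $i$.

- The first writes $z_v=\gamma_{i,(u,v)}$ for all $v$ when $x\in J_u$. Piecewise linear interpolation between the intervals $J_u$ does this with $2a-1$ units.
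- The second replaces $x$ by $\sum_v\tau((x-z_v)/\varepsilon)$ and resets $z$ to zero. Since all coordinates are nonnegative, this takes $4a+1$ units.

If $x=\psi_{i,(u,v)}(t)$ with $t\in[0,1]$, only the term with index $v$ can be nonzero, and it equals $t$. A last layer replaces $x$ by $\tau(2x)$. After padding, this is a teacher of depth $D$ and width $d$. Its weights are at most $1/\varepsilon$ in magnitude.

**Students.** Fix a tame architecture with $L$ layers, stream dimension $m$, and $P$ parameters per layer. We treat two classes of students together.

- *Piecewise affine students:* each layer is affine in $y$ on each of finitely many sets covering $\mathbb R^m$. The weights are unrestricted. Put $R=1$.
- *$\varepsilon^{-A}$-Lipschitz students:* put $R=\lceil2A(L+2)\rceil$.

**Definition B.1.** A mask law is *$r$-fragile* if there are a set $\mathcal I$ with $|\mathcal I|\le2\sqrt n$ and costs $\omega_j\ge0$ with $\sum_j\omega_j\le L$ such that:

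1. every set of layers that avoids $\mathcal I$ and has total cost at most $r$ is dropped entirely with probability at least $n^{-1/8}$;
2. for any two disjoint sets of layers, the events that they are dropped entirely have nonpositive covariance.

**Theorem B.2.** *Let $\eta,r>0$, and let $D$ be sufficiently large in terms of $\eta$. Put*
$$s=\lfloor4L/n\rfloor+1,\qquad\mu=2Ps/N,\qquad\kappa=m(R+1).$$
*Suppose the mask law is $r$-fragile and*
$$\mu L\le\eta nr/4,\qquad\mu\le n^{1/8},\qquad\kappa\le Nn^{-1/4}.\tag{1}$$
*Then for almost every choice of centers and all sufficiently small $\varepsilon$, every student in the class has $\mathcal L(F)\ge(1-2\eta)/12$.*

### B.1 Useful lemmas

We use the following facts about sets and maps definable in an o-minimal expansion of the real field (van den Dries, 1998, Chapters 1, 3, 4 and 7).

- First-order formulas in definable sets give definable sets. A definable subset of $\mathbb R$ is a finite union of points and intervals.
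- For each $k$, a definable function of one variable is $C^k$ outside a finite set.
- A definable set that projects to $\mathbb R^k$ with finite fibers has dimension at most $k$. Projection and closure do not increase dimension. A definable subset of $\mathbb R^k$ of dimension less than $k$ has measure zero.

Let $g:[0,1]\to\mathbb R^m$ be definable. Call $t\in(0,1)$ *ordinary* if, on some neighborhood of $t$, the curve $g$ is $C^{R+2}$ and each coordinate of $g^{(R+1)}$ and $g^{(R+2)}$ has a constant sign in $\{-,0,+\}$. Let $Z(g)$ consist of all other points of $[0,1]$, including $0$ and $1$. By the facts above, $Z(g)$ is finite and depends definably on any parameters of $g$.

Given $\rho>0$, say that $g$ *locates* the entry $e$ if $\operatorname{dist}(\gamma_e,Z(g))\le2\rho$.

A *polynomial curve* is a map $[0,1]\to\mathbb R^m$ of degree at most $R$. It has $\kappa$ coefficients. For an interval $B$ of layers, let $\Gamma_{B,\zeta}$ be the map on the stream that these layers compute under the mask $\zeta$.

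**Lemma B.3 (What a block stores).** *For almost every choice of centers, there is $\rho>0$, independent of $\varepsilon$, with the following property. For every $B$ and all values of its parameters, there is a set $E_B$ of at most $2P|B|$ entries such that, for every mask $\zeta$ and every polynomial curve $\pi$, the curve $\Gamma_{B,\zeta}\circ\pi$ locates at most $2\kappa$ entries outside $E_B$.*

*Proof.* Fix $B$, an integer $1\le j\le nN$, masks $\zeta^1,\dots,\zeta^j$, and a set $E$ of more than $P|B|+\kappa j$ entries. Consider all tuples $(\theta_B,\pi_1,\dots,\pi_j,\xi)$ in which $\xi\in\mathbb R^E$ and every coordinate of $\xi$ belongs to $\bigcup_lZ(\Gamma_{B,\zeta^l}\circ\pi_l)$.

These tuples form a definable set with finite fibers over $(\theta_B,\pi_1,\dots,\pi_j)\in\mathbb R^{P|B|+\kappa j}$. The closure of its projection to $\mathbb R^E$ thus has dimension less than $|E|$, and has measure zero. Almost every vector $(\gamma_e)_{e\in E}$ is at positive distance from this closure.

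There are finitely many choices of $B$, $j$, the masks and $E$. Take $2\rho$ smaller than all the resulting distances. Then, for any parameters of $B$ and any $j\le nN$,
$$\text{any }j\text{ curves of the form }\Gamma_{B,\zeta}\circ\pi\text{ together locate at most }P|B|+\kappa j\text{ entries.}\tag{2}$$

Now fix the parameters and start with $E_B=\emptyset$. While some such curve locates more than $2\kappa$ entries outside $E_B$, add those entries to $E_B$. The process stops after some number $j\le nN$ of rounds, with $|E_B|\ge2\kappa j$. By (2),
$$|E_B|\le P|B|+\kappa j\le P|B|+|E_B|/2.\qquad∎$$

**Lemma B.4 (Restriction to a cell).** *Let $g$ be a definable curve whose image has diameter at most $M$. Suppose $\varepsilon\le\rho$ and $g$ does not locate $e$. Then there is a polynomial curve $\pi$ with*
$$\sup_{t\in[0,1]}\|g(\psi_e(t))-\pi(t)\|\le C_\rho M\varepsilon^{R+1},\qquad C_\rho=\big(2(R+1)/\rho\big)^{R+1}.$$
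*If $g$ is piecewise affine, then $g\circ\psi_e$ is itself affine.*

*Proof.* The interval $[\gamma_e-2\rho,\gamma_e+2\rho]$ consists of ordinary points. On it, $|g_l^{(R+1)}|$ is monotone for each coordinate $g_l$.

Fix $t\in[\gamma_e,\gamma_e+\varepsilon]$. On one of the intervals $[t-\rho,t]$ and $[t,t+\rho]$, the function $|g_l^{(R+1)}|$ is at least its value at $t$. Take the finite difference of $g_l$ of order $R+1$ and step $\rho/(R+1)$ on that interval. Its magnitude is at most $2^{R+1}M$. By the mean value theorem, it is at least $(\rho/(R+1))^{R+1}|g_l^{(R+1)}(t)|$. Hence $|g_l^{(R+1)}(t)|\le C_\rho M$, and Taylor's theorem gives the first claim.

The second claim holds because a piecewise affine curve that is $C^1$ on an interval is affine there. ∎

### B.2 Proof of Theorem B.2

Fix centers and $\rho$ as in Lemma B.3, and fix a student. Constants in $O(\varepsilon)$ may depend on $L,N,R,\rho$, but not on the student's parameters.

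Partition the layers into consecutive blocks $B_1,\dots,B_\beta$ of size at most $s$, where $\beta=\lceil L/s\rceil\le n/2$. Put $B_b=\emptyset$ for $b>\beta$. For $b\le\beta$, write $E_b=E_{B_b}$, so that $|E_b|\le\mu N$.

**Step 1: a walk through tables and blocks.** Fix $\zeta$ and $k_1,\dots,k_{n-1}$. The walk maintains a block index $b$ and a polynomial curve $\pi$. The curve stands for the stream entering $B_b$, as a function on the current cell. Initially $b=1$ and $\pi=\Phi$.

At time $i=1,\dots,n-1$, put $g=\Gamma_{B_b,\zeta}\circ\pi$ and make one of two moves.

- *Stall.* If $B_b$ contains a kept layer and $g$ locates $(i,k_i)$, keep $b$ and replace $\pi$ by $\pi\circ\psi_{i,k_i}$.
- *Advance.* Otherwise, increase $b$ by one. Replace $\pi$ by $g\circ\psi_{i,k_i}$ if this is a polynomial curve, and by its approximation from Lemma B.4 if it is not.

If $B_b$ has no kept layer, then $g=\pi$, so an advance is always defined. Say that the student is *exhausted* if the walk ends with $b>\beta$.

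**Step 2: an exhausted student has nearly trivial loss.** Consider the function
$$H\circ\Gamma_{B_\beta,\zeta}\circ\cdots\circ\Gamma_{B_b,\zeta}\circ\pi,$$
read as $H\circ\pi$ when $b>\beta$. Initially it is the student's output. Each move restricts it to the next cell, and an advance may also introduce an approximation error. For piecewise affine students there is no error.

For Lipschitz students, put $\Lambda=\varepsilon^{-A(L+2)}$ and take $\varepsilon$ so small that $2C_\rho\varepsilon^{R+1}\le1$. An approximation then has at most twice the diameter of $g$. So every curve $g$ in the walk has diameter at most $2^L\Lambda$. There are at most $L$ approximations, and the remaining layers and the head amplify each error by at most $\Lambda$. The total error is at most
$$L2^LC_\rho\Lambda^2\varepsilon^{R+1}=O(\varepsilon).$$

Thus, if the student is exhausted, its output on the level-$(n-1)$ cell is within $O(\varepsilon)$ of a scalar polynomial $\varphi$ of degree at most $R$. This polynomial does not depend on $k_n$.

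Suppose $\varphi\not\equiv0$. All but at most $R$ centers of table $n$ are at distance at least $1/(8N)$ from every complex root of $\varphi$. For these centers, factoring $\varphi$ gives
$$\varphi(\gamma_{n,k}+\varepsilon t)=\varphi(\gamma_{n,k})\,(1+O(\varepsilon))\qquad(0\le t\le1).$$
This also holds trivially if $\varphi\equiv0$. If $|\varphi(\gamma_{n,k})|\le3$, the output on the level-$n$ cell is within $O(\varepsilon)$ of a constant, so the conditional loss is at least $1/12-O(\varepsilon)$. Otherwise the output exceeds $2$ in magnitude, and the conditional loss is at least $1$. Therefore
$$\mathcal L(F)\ge\Big(\Pr[\text{exhausted}]-\frac RN\Big)\Big(\frac1{12}-O(\varepsilon)\Big).\tag{3}$$

**Step 3: what a student needs to avoid exhaustion.** If the student is not exhausted, the walk advances at most $\beta-1$ times, so it stalls at least $n-\beta$ times. For each *offset* $\delta\in\{0,\dots,n-\beta-1\}$, stall number $\delta+1$ occurs in some block $b\le\beta$ at time $i=b+\delta$. There are at least $n/2$ offsets.

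Call a stall at time $i$ in block $b$ *lucky* if $(i,k_i)\notin E_b$. At time $i$, both $b$ and $g$ are determined by $\zeta$ and $k_1,\dots,k_{i-1}$. By Lemma B.3, a lucky stall at that time has probability at most $2\kappa/N$. By (1), the expected number of lucky stalls is at most $2n^{3/4}$. Hence
$$\Pr\big[\text{at least }n^{7/8}/16\text{ lucky stalls}\big]\le32n^{-1/8}.\tag{4}$$

For each offset, define a set of layers
$$T_\delta=\bigcup\big\{B_b:\ b\le\beta,\ (b+\delta,k_{b+\delta})\in E_b\big\}.$$
These sets depend on $k=(k_1,\dots,k_n)$ but not on the mask. Say that $\delta$ is *cut* if $T_\delta$ is dropped entirely.

A stall requires a kept layer in its block. So if $\delta$ is cut, stall number $\delta+1$ must be lucky. A student that is not exhausted therefore has at least as many lucky stalls as cut offsets.

**Step 4: many offsets are cut.** Let $Y_b$ be the number of tables $i$ with $(i,k_i)\in E_b$. It is a sum of independent indicators, so
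$$\mathbb EY_b\le\mu,\qquad\mathbb EY_b^2\le\mu+\mu^2\le2n^{1/4}.$$
The block $B_b$ belongs to at most $Y_b$ of the sets $T_\delta$. Write $\omega(B)=\sum_{j\in B}\omega_j$, and consider the three inequalities
$$\sum_bY_b\,\omega(B_b)\le\frac{nr}4,\qquad\sum_{b:\,B_b\cap\mathcal I\ne\emptyset}Y_b\le\frac n8,\qquad\sum_bY_b^2\le n^{3/2}.\tag{5}$$
By (1), their left sides have expectations at most $\eta nr/4$, $2n^{5/8}$ and $n^{5/4}$. By Markov's inequality, all three hold with probability at least $1-\eta-O(n^{-1/4})$ over $k$.

Fix $k$ satisfying (5). At most $n/4$ of the sets $T_\delta$ cost more than $r$, and at most $n/8$ meet $\mathcal I$. At least $n/8$ offsets remain. Let $X$ be the number of these that are cut. Fragility gives $\mathbb E_\zeta X\ge n^{7/8}/8$.

Disjoint sets contribute nonpositive covariances, so
$$\operatorname{Var}_\zeta X\le\#\{(\delta,\delta'):T_\delta\cap T_{\delta'}\ne\emptyset\}\le\sum_bY_b^2\le n^{3/2}.$$
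Chebyshev's inequality now gives $\Pr_\zeta[X<n^{7/8}/16]\le256n^{-1/4}$.

Combining this with Step 3 and (4), the student is exhausted with probability at least $1-\eta-O(n^{-1/8})$. Also $R/N\le n^{-1/4}$ by (1). The theorem follows from (3) when $D$ is large and $\varepsilon$ is small. ∎

## Appendix C Proofs of the main results

Write $\lambda=\log\frac2{1-p}$ and $r_0=(\log D)/\lambda$. Then $r_0\le\log_2D$ and $L^\star=\frac Dp\big(1+\sqrt{r_0/w}\big)$. In the lower bounds, implied constants may depend on $\eta$ and $C_0$. We first choose $c$ small and then $D$ large. A final rescaling of $\eta$ gives the stated constants.

### C.1 Proof of Theorem 4.1(a) and Proposition 5.1

Apply Theorem A.1 with $K=\lceil\sqrt{r_0/w}\,\rceil\le d$ and $r=C_1r_0$, where $C_1$ is a large absolute constant. This gives $L_0=O(DK+C_1\log D)=O(DK)$ layers of hidden width $O(wd)$.

Replace each layer by $\lceil5/p\rceil+1\le7/p$ copies, so that the depth is $O(L^\star)$. Under a $p$-dense law, any $j$ specified original layers lose all their copies with probability at most $q^j$, where
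$$q=e^{-5}(1-p)\le e^{-\lambda}/64.$$
A run of $\ell$ original layers violates $r$-regularity only if more than $\ell/2+r$ of them are lost. This has probability at most
$$2^\ell q^{\ell/2+r}\le4^{-\ell}D^{-C_1}.$$
The sum over all runs is at most $L_0D^{-C_1}$, which is at most $D^{-10}$ for large $C_1$. Theorem A.1(b) now gives Theorem 4.1(a), and Theorem A.1(a) gives Proposition 5.1. ∎

### C.2 Proof of Theorem 4.1(b)

Use the teacher of Appendix B. Only finitely many architectures and mask laws arise below, so one choice of centers and $\varepsilon$ serves for all of them.

**Case $w\ge r_0$.** The expected number of kept layers is at most $2cD+\sqrt D$. With probability at least $1-\eta$, at most $n/4$ layers are kept.

Along the input line, each ReLU layer multiplies the number of affine pieces by at most $h+1$. Since $h\le C_0d^3$, we have $h+1\le N^2$. The output then has at most $N^{n/2}$ pieces, so it is affine on all but an $N^{-n/2}$ fraction of the level-$n$ cells. The label $\tau(2t)$ is uncorrelated with $t$, so an affine function has loss at least $1/12$ on such a cell. Hence $\mathcal L(F)\ge(1-2\eta)/12$.

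**Case $w<r_0$.** Here $pL\le2cD\sqrt{r_0/w}$. Sample the mask in two phases.

1. Retain all layers of $\mathcal I$, and retain each other layer independently with probability $\min\{2p,1\}$.
2. Drop each retained layer outside $\mathcal I$ independently with probability $\min\{\frac12,1-p\}$.

The result is the $(p,\mathcal I)$ law. The number $L'$ of retained layers has expectation at most $2pL+\sqrt D$. So with probability at least $1-\eta$,
$$L'\le(5c/\eta)\,D\sqrt{r_0/w}.$$

Condition on such a retained set, and regard it as a piecewise affine student of depth $L'$. The drop probability in the second phase is at least $e^{-\lambda}$. That phase is therefore $r$-fragile with unit costs and
$$r=\frac{\log n}{8\lambda}\ge\frac{r_0}{16}.$$

For small $c$ we have $s\le2\sqrt{r_0/w}$. Also $P\le3mh=O(wN)$. Consequently
$$\mu=O(\sqrt{wr_0})=O(\log D),\qquad\mu L'=O(c\,nr_0),\qquad\kappa=2m=O(d\log D).$$
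Since $N=\Theta(d^2)$ and $d\ge D$, all conditions in (1) hold. Theorem B.2 bounds the conditional loss below by $(1-2\eta)/12$. Averaging over the first phase gives $\mathcal L(F)\ge(1-3\eta)/12$. ∎

### C.3 Proof of Theorem 4.3

Take $\omega_j=\log(1/q_j)/C_0$ outside $\mathcal I$, and $\omega_j=0$ on $\mathcal I$. The mask law is then $r$-fragile with $r=(\log n)/(8C_0)$. We have
$$\mu=O(\sqrt{\log D}),\qquad\mu L=O(c\,n\log D),$$
$$\kappa\le2Am(L+3)=O\big(d^2D^{-1/2}\sqrt{\log D}\big).$$
So (1) holds, and Theorem B.2 applies to the class of $\varepsilon^{-A}$-Lipschitz students. ∎

### C.4 Proof of Theorem 4.4

Within one group, $j$ specified layers are all dropped with probability
$$\prod_{i=0}^{j-1}\frac{\max\{G/2-i,0\}}{G-i}.$$
The factors are nonincreasing and at most $1/2$. Since the groups are independent, the law is $\frac12$-dense and satisfies the covariance condition of Definition B.1. The factors are also at least $1/4$ when $j\le G/4$.

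**Upper bound.** Any $j$ layers of one group include at least $\max\{0,j-G/2\}\ge j/2-G/4$ kept layers. A run of consecutive layers meets at most two groups partially. So every mask in the support is $(G/2)$-regular.

If $G\le\log D$, apply Theorem A.1 with $r=G/2$ and $K=\lceil\sqrt G\,\rceil$. Otherwise apply Theorem 4.1(a) with $p=1/2$ and $w=1$. In either case, append fewer than $G\le D$ zero layers to complete the last group.

**Lower bound.** The law is $r$-fragile with unit costs, $\mathcal I=\emptyset$ and
$$r=\min\{G/4,(\log n)/12\}=\Theta(\min\{G,\log D\}).$$
For large $D$ we have $r\ge1/2$. If $L\le cL^\star$, then $s=O(\sqrt r)$, $\mu=O(\sqrt r)$, $\mu L=O(c\,nr)$ and $\kappa=O(d)$. So (1) holds. Apply Theorem B.2, with one choice of centers and $\varepsilon$ for the finitely many admissible student shapes. ∎
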